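# The Exact Resolution of Boundary Detection under Additive Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which systematic mean changes can be told apart from spike points when a fraction $\rho<1/2$ of the observations carry additive spikes with arbitrary, time-varying distributions. Existing robust theory stops at a smallest detectable change, which no amount of data can lower. We show that additive spikes impose no such floor. The detection boundary for a change between segments of lengths $\ell$ and $\ell'$ is
$$2\arcsin\Big(\frac{\rho}{1-\rho}\Big)\Big\{\frac1{\Omega(\ell)}+\frac1{\Omega(\ell')}\Big\},$$
where $\Omega(\ell)$ is the frequency above which the error characteristic function has energy $\log n/\ell$. The constant is exact for normal, Student's $t$ and log-normal errors, and the order is exact for Laplace and gamma errors. The same formula gives the minimal spacing for counting the change points and the optimal localization error. A non-local constraint on the changes can replace knowledge of $\rho$. We also find the exact price of knowing nothing about the error distribution.

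## 1 Introduction

Change point algorithms are usually analyzed under well-behaved errors [1, 10, 17]. Jiang, Yin and Dominici [12] met a harder situation in radiation therapy data. The gaps between boundaries were very unequal, and the sequence contained spike points that they attributed to the instrument. They proposed comparing consecutive segments under a non-local prior on the mean change, and tested the method by adding spikes to a noisy sequence at random locations. Their theorems concern a model without a spike term, so the underlying question remains: which boundaries can be separated from such spikes?

If the spike distribution is constant in time, it can be absorbed into the error, and a bounded loss gives consistency [9]. If it varies, the spikes can imitate or hide a change. Li and Yu [14] study this through Huber's model, in which an outlier *replaces* an observation; see also [2, 15]. Their guarantees require the change to exceed a floor determined by $\rho$. The floor is unavoidable in that model, because two distributions within total variation distance $\rho/(1-\rho)$ can be contaminated into the same one [6].

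The spikes simulated in [12] are *added* to the observations, so they still carry the measurement error. We show that this removes the floor, and we find the boundary that takes its place. The reason is that additive spikes can rotate the characteristic function by at most $\alpha=\arcsin\{\rho/(1-\rho)\}$ at every frequency $u$, whereas a mean change $\mu$ rotates it by $u\mu$. An explicit spike distribution shows that no procedure can do better than to read this rotation at the highest usable frequencies.

The closest earlier work concerns one sample with no change points. Cai and Jin [5] used characteristic functions to estimate a normal null distribution. Kotekal and Gao [13] found the minimax rate under additive contamination and normal errors, which is $(\log n)^{-1/2}$ up to constants for fixed $\rho$. Diakonikolas et al. [8] treat a general known error distribution, with bounds that match qualitatively. Working at high frequencies, and matching characteristic functions on an interval to obtain lower bounds, are ideas from this literature. The invariance of the phase under errors with a positive characteristic function was used for deconvolution in [7]. Our passage from local tests to a segmentation follows [10, 11]. To our knowledge, the boundary with its exact constant, the localization law and the two adaptation results below are new.

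## 2 Multiple change points detection under additive spikes

### 2.1 Probability model

We observe
$$Y_l=\theta_l+\xi_l+\epsilon_l,\qquad l=1,\dots,n,$$
where all the $\xi_l$ and $\epsilon_l$ are independent. The signal has change points $t_1<\dots<t_{p_0}$, with $t_0=1$ and $t_{p_0+1}=n+1$, and $\theta_l=\nu_j$ on $[t_j,t_{j+1})$. Write $\lambda_j=t_{j+1}-t_j$ and $\mu_j=\nu_j-\nu_{j-1}\ne0$. We assume $|\theta_l|\le n$, so that the levels can be searched over a finite grid.

The spikes satisfy $\Pr(\xi_l\neq0)\le\rho$ for a fixed *spike rate* $\rho\in(0,1/2)$. Their distributions are otherwise arbitrary and may differ at every $l$. Put
$$\alpha=\arcsin\{\rho/(1-\rho)\}\in(0,\pi/2).$$

The errors have distribution $F$ and characteristic function $\phi(u)=a(u)e^{i\vartheta(u)}$, where $a=|\phi|$. The following conditions are assumed unless stated otherwise.

- **(A1)** $F$ has a density $f$ of bounded variation, and $a$ is positive and non-increasing on $[0,\infty)$.
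- **(A2)** For some $\beta\in[1,\infty]$ and every $c>1$, $a(cu)/a(u)\to c^{-\beta}$ as $u\to\infty$.
- **(A3)** $\phi$ is continuously differentiable on $(0,\infty)$, and $|\phi'(cu)|=O\{a(u)\}$ as $u\to\infty$ for every $c>1$.

No moments are required. Section 3 gives examples. For large $\ell/\log n$, define the frequency $\Omega(\ell)$ and the *resolution* $r(\ell)$ by
$$A(T)=\int_T^\infty a(u)^2du,\qquad \ell\,A\{\Omega(\ell)\}=\log n,\qquad r(\ell)=\frac{2\alpha}{\Omega(\ell)}.$$

Fix $\kappa\in(0,1)$. The results involve two positive constants $c_-$ and $c_+$.

- If $\beta=\infty$, they are **arbitrary** numbers with $c_-<1<c_+$, so the boundaries are exact.
- If $\beta<\infty$, they are suitable constants depending only on $F$, $\rho$ and $\kappa$.

Throughout, $n$ is large and $N_0$ is a large constant depending only on $F$, $\rho$ and $c_+$.

### 2.2 Change point detection

Let $K_\alpha=\{z\in\mathbb C:|\arg z|\le\alpha\}\cup\{0\}$. This convex cone contains the disc with center $1-\rho$ and radius $\rho$. Every spike distribution satisfies
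$$g_l(u):=\mathbb E e^{iu\xi_l},\qquad |g_l(u)-(1-\rho)|\le\rho,\qquad\text{and hence}\quad g_l(u)\in K_\alpha. \tag{1}$$
By convexity, membership in the cone survives averaging over both time and frequency.

Let $\mathcal U=\{e^{k/\log n}:k\in\mathbb Z\}\cap[n^{-2},n]$ and $\mathcal V=n^{-3}\mathbb Z\cap[-n,n]$. A *band* is an interval $B$ with distinct endpoints in $\mathcal U$. For an interval of indices $I$ and a level $v\in\mathcal V$, define
$$\psi_B(x)=\frac1{|B|}\int_Be^{i\{ux-\vartheta(u)\}}du,$$
$$S_{I,B}(v)=\sum_{l\in I}\psi_B(Y_l-v),\qquad Q_{I,B}(v)=\sum_{l\in I}|\psi_B(Y_l-v)|^2 .$$

---

**Algorithm 1: Screening**

(1) Put $L=8\log n$. For each $I$, let $\mathcal C_I$ be the set of $v\in\mathcal V$ such that, for every band $B$,
$$\operatorname{dist}\{S_{I,B}(v),K_\alpha\}\le3\{LQ_{I,B}(v)\}^{1/2}+5L .$$

(2) Flag an interval $J$ if $\bigcap_{I\subset J}\mathcal C_I=\emptyset$.

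---

The algorithm uses $F$ only through the phase $\vartheta$. Every centered scale mixture of normals has $\vartheta=0$. One algorithm therefore serves normal, Student's $t$, Cauchy and Laplace errors, without knowing the family or the scale.

**Proposition 1.** *With probability $1-O(n^{-1})$, uniformly over signals and spike distributions, the following hold for all intervals $I$.*

*(i) If $v\in\mathcal V$ and $|\theta_l-v|\le n^{-3}$ on $I$, then $v\in\mathcal C_I$. This part does not need (A1)–(A3).*

*(ii) If $N_0\log n\le\ell\le n$, $|I|\ge\ell/4$ and $\theta_l=\nu$ on $I$, then every $v\in\mathcal C_I$ satisfies $|v-\nu|<c_+r(\ell)-n^{-3}$.*

A *detector* is any rule that flags intervals. A flag is *false* if $\theta$ is constant on the flagged interval. A detector is *valid* if the probability of any false flag tends to zero uniformly over signals and spike distributions. It *isolates* $t_j$ if it flags a subinterval of $[t_{j-1},t_{j+1})$ containing $t_j-1$ and $t_j$.

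**Theorem 1.** *(i) With probability $1-O(n^{-1})$, Algorithm 1 raises no false flag and isolates every $t_j$ such that $\min(\lambda_{j-1},\lambda_j)\ge N_0\log n$ and*
$$|\mu_j|\ge c_+\{r(\lambda_{j-1})+r(\lambda_j)\}.$$

*(ii) Let $\min(\ell,\ell')/\log n\to\infty$, $\max(\ell,\ell')\le n^{1-\kappa}$ and*
$$0<\mu\le c_-\{r(\ell)+r(\ell')\}.$$
*For every valid detector, even one that knows $F,\rho,\ell,\ell'$ and $\mu$, there are models with a change $\mu$ between segments of lengths $\ell$ and $\ell'$ under which it flags nothing with probability tending to one.*

All proofs are in the Appendix. Part (i) places no condition on the other change points, so the gaps may be arbitrarily uneven.

### 2.3 Number of change points

Let $\Theta(\lambda,\delta)$ be the set of signals with all $\lambda_j\ge\lambda$ and all $|\mu_j|\ge\delta$. Call $\tilde\theta\in\mathcal V^n$ *compatible* if $v\in\mathcal C_I$ whenever $\tilde\theta$ equals $v$ throughout $I$.

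---

**Algorithm 2: Refinement**

Select a compatible $\hat\theta$ with the fewest change points. Return these points, $\hat t_1<\dots<\hat t_{\hat p}$.

---

Dynamic programming over positions and levels does this in polynomial time. Neither $\lambda$ nor $\delta$ is an input.

**Theorem 2.** *Let $m\le\lambda$ be integers with $m/\log n\to\infty$.*

*(i) If $\delta\ge c_+\{r(\lambda)+r(m)\}$, then Algorithm 2 satisfies, uniformly over $\Theta(\lambda,\delta)$ and the spike distributions,*
$$\Pr\Big(\hat p=p_0,\ \max_j|\hat t_j-t_j|<m\Big)=1-O(n^{-1}).$$

*(ii) Let $\lambda\le n^{1-\kappa}$. If $0<\delta\le c_-\{r(\lambda)+r(m)\}$, then every estimator satisfies*
$$\inf\Pr\Big(\hat p=p_0,\ \max_j|\hat t_j-t_j|<m/2\Big)\to0,$$
*where the infimum is over $\Theta(\lambda,\delta)$ and the spike distributions. If $0<\delta\le2c_-r(\lambda)$, then even $\inf\Pr(\hat p=p_0)\to0$.*

Taking $m=\lambda$ shows that the boundary for counting is $\delta=4\alpha/\Omega(\lambda)$. Above it, the optimal localization error $m$ is governed by
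$$\frac1{\Omega(m)}+\frac1{\Omega(\lambda)}=\frac{\delta}{2\alpha}. \tag{2}$$
Without spikes, the localization rate of a detectable change does not depend on the lengths of the adjacent segments [17]. For $\beta=\infty$, equation (2) shows that spikes destroy this property.

### 2.4 Unknown spike rate

A non-local prior expresses the belief that true changes stay away from zero. In the form of a constraint, this belief can replace knowledge of $\rho$.

Let $\Theta'=\mathcal V^n\cap\Theta(\lambda,\delta-n^{-3})$. Let $\hat\alpha$ be the smallest angle in $[0,\pi/2]$ for which some member of $\Theta'$ is compatible when $K_{\hat\alpha}$ is used in Algorithm 1. The *non-local estimator* is any such member. If there is none, its output is arbitrary.

**Theorem 3.** *(i) Theorem 2(i) holds for the non-local estimator, which does not use $\rho$.*

*(ii) Assume in addition*

- **(A4)** $\log a(u)\sim-bu^\gamma$ *as $u\to\infty$, for some $b,\gamma>0$.*

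*Let $\log\lambda/\log\log n\to\infty$ and $\lambda\le n/3$. For each $\bar\rho\in(\rho,1/2)$ there is $c>1$ such that no estimator of $p_0$ is uniformly consistent both on $\Theta\{\lambda,2c\,r(\lambda)\}$ at spike rate $\rho$ and on $\Theta(\lambda,1)$ at spike rate $\bar\rho$.*

Condition (A4) implies $\beta=\infty$, so each of the two problems in (ii) is solvable on its own. Thus, given $\lambda$, the exact boundary can be reached from either $\rho$ or $\delta$, but not when both are unknown.

### 2.5 Unknown error distribution

When the phase $\vartheta$ is unknown, it can be cancelled by comparing two segments. Put
$$Z_I(u)=|I|^{-1}\sum_{l\in I}e^{iuY_l},\qquad z_I=4(\log n/|I|)^{1/2}.$$
The *phase-free detector* flags $J$ if there are $I,I'\subset J$ and $u\in\mathcal U$ such that no rotation of $K_\alpha$ about the origin is both within $z_I$ of $Z_I(u)$ and within $z_{I'}$ of $Z_{I'}(u)$. We call a detector *distribution-free* if it is valid uniformly over all error distributions.

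**Theorem 4.** *The phase-free detector is distribution-free. Suppose that the true $F$ satisfies (A1)–(A4).*

*(i) Let $\rho<\sqrt2-1$. With probability $1-O(n^{-1})$, the phase-free detector isolates every $t_j$ such that $\ell=\min(\lambda_{j-1},\lambda_j)\ge N_0\log n$ and $|\mu_j|\ge2c_+r(\ell)$. On the same event, if $\theta\in\Theta\{\lambda,2c_+r(\lambda)\}$ with $\lambda\ge N_0\log n$, the largest number of disjoint flagged intervals equals $p_0$.*

*(ii) Let $\ell\le\ell'$, $\ell+\ell'\le n$, $\log\ell/\log\log n\to\infty$ and $0<\mu\le2c_-r(\ell)$. For every distribution-free detector there are models with error distribution $F$ and a change $\mu$ between segments of lengths $\ell'$ and $\ell$ that is isolated with probability tending to zero.*

Ignorance of $F$ therefore turns the boundary $r(\ell)+r(\ell')$ into $2\max\{r(\ell),r(\ell')\}$. It costs nothing for equal gaps and at most a factor of two for unequal gaps.

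## 3 Examples

Normal and Student's $t$ errors satisfy (A1)–(A4). Log-normal errors satisfy (A1)–(A3) with $\beta=\infty$, as verified in the Appendix. These are the three families simulated in [12]. Laplace errors have $\beta=2$, and gamma errors of shape $k\ge1$ have $\beta=k$.

Table 1: Resolution, with $N=\ell/\log n\to\infty$, and critical spacing for counting changes of size $\delta\to0$.

| Error distribution | $r(\ell)$ | Critical $\lambda/\log n$ |
|---|---|---|
| $N(0,\sigma^2)$ | $\sim2\alpha\sigma(\log N)^{-1/2}$ | $\exp[\{16+o(1)\}\alpha^2\sigma^2/\delta^2]$ |
| $\sigma\,t(k)$ | $\sim4\sqrt k\,\alpha\sigma/\log N$ | $\exp[\{8+o(1)\}\sqrt k\,\alpha\sigma/\delta]$ |
| Laplace | $\asymp N^{-1/3}$ | $\asymp\delta^{-3}$ |
| Gamma, shape $k\ge1$ | $\asymp N^{-1/(2k-1)}$ | $\asymp\delta^{-(2k-1)}$ |

Under Huber contamination, every entry of the last column is infinite for small $\delta$.

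For normal errors, suppose that $\delta$ is $c>1$ times the counting boundary. Then (2) gives the optimal localization error as a power of the spacing:
$$\frac m{\log n}=\Big(\frac\lambda{\log n}\Big)^{1/(2c-1)^2+o(1)}.$$

Proposition 1 also holds, with the same proof, when $\epsilon_l$ has characteristic function $a_l(u)e^{i\vartheta(u)}$ with $a_l\ge a$ and the densities are uniformly bounded. The upper bounds in Theorems 1–3 therefore cover normal or Student's $t$ errors whose scales vary arbitrarily in an interval $[\sigma_{\min},\sigma]$ with $\sigma_{\min}>0$.

## 4 Conclusion

Under additive spikes, a segment of length $\ell$ has resolution $2\alpha/\Omega(\ell)$, and a boundary is detectable when its change exceeds the sum of the two adjacent resolutions. This rule determines the limits of detection, counting and localization. A non-local constraint attains these limits when the spike rate is unknown.

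The results treat a fixed $\rho$ and rely on the independence of spikes and errors. For $\beta<\infty$ they determine the order but not the constant, and Theorem 4(i) leaves open the range $\sqrt2-1\le\rho<1/2$. The grids and thresholds were chosen for the proofs and have not been tuned or tested numerically.

## Appendix: Proofs

Constants $C,c_0,c_1$ do not depend on $n$, the signal or the spike distributions. Write $\Delta_x$ for the point mass at $x$, $\hat H(u)=\int e^{iux}H(dx)$, and $\chi^2(P\|\bar P)=\int(p-\bar p)^2/\bar p$. Let $q(x)=1/\{\pi(1+x^2)\}$. Since $F$ gives positive mass to a bounded interval, $f*q\ge c_0q$ for some $c_0>0$. A *spike law of rate $\rho$* is a distribution with mass at least $1-\rho$ at zero.

**Lemma 1.** *(a) For $c>1$, $A(cT)/A(T)\to c^{1-2\beta}$ as $T\to\infty$.*

*(b) For all $T\ge0$, $a(T)\max(1,T)\le C$ and $A(T)\le Ca(T)^2\max(1,T)$.*

*(c) $\Omega(\ell)\to\infty$ as $N=\ell/\log n\to\infty$, and $\Omega(\ell)\le n$ for $\ell\le n$ and large $n$.*

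*(d) Under (A4), for fixed $k>0$, both $A\{k\Omega(\ell)\}$ and $a\{k\Omega(\ell)\}^2$ equal $N^{-k^\gamma+o(1)}$. In particular, $\ell A\{k\Omega(\ell)\}\to0$ if $k>1$ and $\log\ell/\log\log n\to\infty$.*

*Proof.* Bounded variation gives $a(u)\le C/u$, so $A(T)\le C/T$. This proves the first bound in (b) and, since $A>0$, part (c). Part (a) follows from $A(cT)=c\int_T^\infty a(cu)^2du$ and (A2).

For large $T$, part (a) gives $A(T)/3\le A(T)-A(2T)\le Ta(T)^2$. For bounded $T$, $a(T)$ is bounded below. This completes (b).

Under (A4), $\log A(T)\sim\log a(T)^2\sim-2bT^\gamma$, so $2b\,\Omega(\ell)^\gamma\sim\log N$. If $\log\ell/\log\log n\to\infty$, then $N=\ell^{1-o(1)}$. This gives (d). ∎

**Lemma 2.** *With probability $1-O(n^{-1})$, for all $I$, $B$ and $v\in\mathcal V$, the statistics $S=S_{I,B}(v)$ and $Q=Q_{I,B}(v)$ satisfy*
$$|S-\mathbb ES|\le2(L\,\mathbb EQ)^{1/2}+L,\qquad|Q-\mathbb EQ|\le\mathbb EQ/2+4L/3. \tag{3}$$

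*Proof.* We use Bernstein's inequality [4]: a sum of independent centered variables bounded by $b_0$, with total variance at most $V$, exceeds $(2VL)^{1/2}+b_0L/3$ in absolute value with probability at most $2e^{-L}$.

Since $|\psi_B|\le1$, this applies with $V=\mathbb EQ$ to the real and imaginary parts of $S$, taking $b_0=2$, and to $Q$, taking $b_0=1$. Using $(2VL)^{1/2}\le V/2+L$, we obtain (3) except with probability $6n^{-8}$. There are $O(n^6\log^4n)$ triples $(I,B,v)$. ∎

The next lemma gives the least favorable spikes. It is a probabilistic form of the classical interpolation formula behind Bernstein's inequality for differences of band-limited functions [3, Chapter 11].

**Lemma 3.** *Let $0<\alpha_1<\pi/2$ and $\rho_1/(1-\rho_1)=\sin\alpha_1$. There is a random variable $W$ with $\Pr(W=\alpha_1)=1-\rho_1$ whose characteristic function is Lipschitz on $\mathbb R$ and real on $[-1,1]$.*

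*Proof.* Let $s(u)=\sin(\alpha_1u)$ on $[-1,1]$, extended by $s(u+2)=-s(u)$. This function is odd and Lipschitz. With $x_k=(k+1/2)\pi$, its Fourier coefficients $2\int_0^1s(u)\sin(x_ku)\,du$ give the absolutely convergent series
$$s(u)=\sum_{k\ge0}(-1)^k\frac{2\alpha_1\cos\alpha_1}{x_k^2-\alpha_1^2}\sin(x_ku).$$
Setting $u=1$ shows that the positive numbers $2\alpha_1\cot\alpha_1/(x_k^2-\alpha_1^2)$ sum to one. Let $X$ take the values $(-1)^kx_k$ with these probabilities. Then
$$\mathbb E\sin(uX)=\frac{s(u)}{\sin\alpha_1},\qquad\mathbb E\cos(uX)=\frac{s(1-u)}{\sin\alpha_1}.$$
Let $W=\alpha_1$ with probability $1-\rho_1$, and $W=-X$ otherwise. Its characteristic function is Lipschitz, and
$$\mathbb E\sin(uW)=(1-\rho_1)\{\sin(\alpha_1u)-s(u)\}$$
vanishes on $[-1,1]$. ∎

For $T\ge1$, let $H_\pm$ be the law of $\pm W/T$ and put $h=\alpha_1/T$. Then $H_\pm$ has mass $1-\rho_1$ at $\pm h$. The functions $\hat H_\pm$ are Lipschitz uniformly in $T$, and
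$$\hat H_+=\hat H_-\quad\text{on }[-T,T]. \tag{4}$$

**Lemma 4.** *Let $P,\bar P$ have densities $p,\bar p$ with $\bar p\ge c_0q$. Suppose that $\hat P-\hat{\bar P}=\phi\,\zeta$, where $\zeta$ vanishes on $[-T,T]$, $T\ge1$, and the supremum and Lipschitz constant of $\zeta$ are at most $C_0$. For every $c>1$, $\chi^2(P\|\bar P)\le CA(T/c)$, with $C$ depending only on $F,c,c_0,C_0$.*

*Proof.* The function $\phi\zeta$ is locally Lipschitz. By Plancherel's theorem,
$$\chi^2(P\|\bar P)\le\frac\pi{c_0}\int(1+x^2)(p-\bar p)^2dx=\frac1{2c_0}\int\{|\phi\zeta|^2+|(\phi\zeta)'|^2\}du\le C\int_T^\infty(|\phi|^2+|\phi'|^2)du.$$
By (A1) and (A3), the last integrand is at most $Ca(u/c)^2$ for $u\ge1$. ∎

**Lemma 5.** *Let $\rho\le\bar\rho<1/2$ and $0<\alpha_0<\arcsin\{\rho/(1-\bar\rho)\}$. For $0<|d|\le2\alpha_0$ there are spike laws $G$ and $\bar G$, of rates $\rho$ and $\bar\rho$, such that*
$$\chi^2(F*G*\Delta_d\,\|\,F*\bar G)\le CA(2\alpha_0/|d|),$$
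*where $C$ does not depend on $d$.*

*Proof.* Fix $\alpha_1$ strictly between $\alpha_0$ and $\arcsin\{\rho/(1-\bar\rho)\}$. Suppose first that $d>0$, and take $T=2\alpha_1/d$, so that $h=d/2$. Define the probability measures
$$M_\pm=wH_\pm+(\bar\rho-\rho)\Delta_h+w_0\,q(x)dx,$$
where
$$w=\frac{1-\bar\rho}{1-\rho_1},\qquad w_0=\rho-(1-\bar\rho)\sin\alpha_1>0 .$$
Then $M_+$ has mass at least $1-\rho$ at $h$, and $M_-$ has mass at least $1-\bar\rho$ at $-h$. The density of $F*M_-$ is at least $w_0f*q$.

By (4), Lemma 4 applies with $\zeta=w(\hat H_+-\hat H_-)$ and $c=\alpha_1/\alpha_0$. It gives $\chi^2(F*M_+\|F*M_-)\le CA(2\alpha_0/d)$. Take $G=M_+*\Delta_{-h}$ and $\bar G=M_-*\Delta_h$, and use the translation invariance of $\chi^2$. For $d<0$, apply the same argument to the reflections of $M_\pm$. ∎

### Proof of Proposition 1

We work on the event of Lemma 2. By independence,
$$\mathbb ES_{I,B}(v)=\sum_{l\in I}\frac1{|B|}\int_Ba(u)\,e^{iu(\theta_l-v)}g_l(u)\,du. \tag{5}$$

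(i) Replacing $e^{iu(\theta_l-v)}$ by $1$ changes (5) by at most $1/n$, and the result lies in $K_\alpha$ by (1). From (3), $\mathbb EQ\le2Q+3L$, so $|S-\mathbb ES|\le3(LQ)^{1/2}+4.5L$. Hence $v\in\mathcal C_I$.

(ii) Fix $\eta>0$ with $2\alpha(1+\eta)^2<\pi$, and put $k=c_+/(1+\eta)^3$. If $\beta=\infty$, take $\eta$ small enough that $k>1$. If $\beta<\infty$, fix $\eta$ first; we choose $c_+$, and so $k>1$, at the end.

Suppose that $v\in\mathcal C_I$ and $D=|\nu-v|\ge c_+r(\ell)-n^{-3}$. Lemma 1(c) gives $r(\ell)\ge2\alpha/n$, so $D\ge c_+r(\ell)/(1+\eta)$ for large $n$. Therefore
$$U:=2\alpha(1+\eta)^2/D\le\Omega(\ell)/k\le n .$$
Since $D\le2n$, the interval $[U/(1+\eta),U]$ lies in $[n^{-2},n]$. For large $n$ it contains a band $B$ of at least half its length.

For $u\in B$, the product $uD$ lies in a fixed compact subset of $(2\alpha,\pi)$. If $\nu>v$, then (1) gives
$$\operatorname{Im}\{e^{-i\alpha}e^{iuD}g_l(u)\}\ge(1-\rho)\{\sin(uD-\alpha)-\sin\alpha\}\ge c_1>0 .$$
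The map $z\mapsto\operatorname{Im}(e^{-i\alpha}z)$ is 1-Lipschitz and non-positive on $K_\alpha$. Thus (5) and the monotonicity of $a$ yield
$$\operatorname{dist}(\mathbb ES,K_\alpha)\ge c_1|I|\,a(U). \tag{6}$$
If $\nu<v$, complex conjugation gives the same bound.

On the other hand, $v\in\mathcal C_I$ and (3) imply
$$\operatorname{dist}(\mathbb ES,K_\alpha)\le6(L\,\mathbb EQ)^{1/2}+10L. \tag{7}$$
Each $Y_l$ has density at most $\|f\|_\infty$. Also $|\psi_B|\le1$ and $\int|\psi_B|^2=2\pi/|B|$. Hence $\mathbb EQ\le C|I|/\max(1,U)$.

Comparing (6) and (7), either $|I|a(U)^2\max(1,U)\le CL$ or $|I|a(U)\le CL$. By Lemma 1(b), both cases give $|I|A(U)\le CL$. As $|I|\ge\ell/4$,
$$A\{\Omega(\ell)/k\}\le A(U)\le C\log n/\ell=CA\{\Omega(\ell)\},$$
where $C$ depends only on $F,\rho,\eta$.

By Lemma 1(a) and (c), the ratio $A\{\Omega(\ell)/k\}/A\{\Omega(\ell)\}$ tends to $k^{2\beta-1}$ as $\ell/\log n\to\infty$. This limit is infinite if $\beta=\infty$, and it exceeds $C$ for large $c_+$ if $\beta<\infty$. For large $N_0$ we have a contradiction. ∎

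### Proof of Theorem 1

(i) If $\theta$ is constant on $J$, the nearest point of $\mathcal V$ belongs to every $\mathcal C_I$ with $I\subset J$, so $J$ is not flagged. If $t_j$ meets the stated conditions, Proposition 1(ii) shows that $\mathcal C_{[t_{j-1},t_j)}$ and $\mathcal C_{[t_j,t_{j+1})}$ are disjoint. Hence $[t_{j-1},t_{j+1})$ is flagged.

(ii) Apply Lemma 5 with $\bar\rho=\rho$, and put $k=\alpha_0/(c_-\alpha)$. For $0<|d|\le c_-r(\ell)$ and $\ell/\log n\to\infty$, its divergence satisfies
$$(1+\chi^2)^\ell\le\exp\Big[C\log n\,\frac{A\{k\Omega(\ell)\}}{A\{\Omega(\ell)\}}\Big]\le n^{\kappa/4}. \tag{8}$$
The last inequality follows from Lemma 1(a). If $\beta=\infty$, take $\alpha_0\in(c_-\alpha,\alpha)$. If $\beta<\infty$, take $\alpha_0=\alpha/2$ and $c_-$ small.

Write $\mu=d+d'$ with $0<d\le c_-r(\ell)$ and $0<d'\le c_-r(\ell')$. Form $M\ge n^\kappa/3$ disjoint blocks, each with two consecutive parts of lengths $\ell$ and $\ell'$. Put no spikes outside the blocks.

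Under $P_0$, let $\theta\equiv0$, and give the two parts of every block the laws $\bar G$ from Lemma 5 for the shifts $-d$ and $d'$. Under $P_j$, alter only block $j$: give its parts the levels $-d$ and $d'$ and the corresponding laws $G$. Each $P_j$ has a change of the required kind.

Under $P_0$, the ratios $dP_j/dP_0$ are independent and have mean one. By (8), their second moments are at most $n^{\kappa/2}$. Their average has variance at most $3n^{-\kappa/2}$, so $M^{-1}\sum_{j=1}^MP_j$ approaches $P_0$ in total variation. A valid detector flags nothing under $P_0$ with probability tending to one. The same then holds under at least one $P_j$. ∎

### Proof of Theorem 2

(i) Work on the event of Proposition 1. Rounding $\theta$ to $\mathcal V$ gives a compatible vector, so $\hat p\le p_0$.

Put $n_I=\lfloor\lambda/3\rfloor\ge\lambda/4$. A compatible vector cannot be constant on the window $[t_j-n_I,t_j+n_I)$. Otherwise Proposition 1(ii), applied to the two halves, would give $|\mu_j|<2c_+r(\lambda)\le\delta$. The windows are disjoint, so $\hat p=p_0$ and $|\hat t_j-t_j|<n_I$.

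Let $\hat\nu_j$ be the levels of $\hat\theta$. Both $\theta$ and $\hat\theta$ are constant on $[t_j+n_I,t_{j+1}-n_I)$, which has length at least $\lambda/3$. Hence $|\hat\nu_j-\nu_j|<c_+r(\lambda)$ for every $j$.

If $\hat t_j\ge t_j+m$, then $\theta=\nu_j$ and $\hat\theta=\hat\nu_{j-1}$ on $[t_j,\hat t_j)$. Therefore
$$|\mu_j|\le|\nu_j-\hat\nu_{j-1}|+|\hat\nu_{j-1}-\nu_{j-1}|<c_+\{r(m)+r(\lambda)\}\le\delta,$$
a contradiction. The case $\hat t_j\le t_j-m$ is symmetric.

(ii) Form $M\ge n^\kappa/4$ consecutive blocks, followed by a spike-free remainder of length at least $\lambda$. Give these pieces the baselines $0,2,0,2,\dots$ in turn. Each block is in one of two states, which add the following levels to its baseline.

- *Localization.* The block has parts of lengths $(\lambda,m,\lambda)$. State 0 adds $(0,0,\delta)$. State 1 adds $(-d,\delta-d,\delta-d)$, where $d=\delta r(\lambda)/\{r(\lambda)+r(m)\}$.
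- *Counting.* The block has parts of lengths $(\lambda,\lambda)$. State 0 adds $(0,0)$, and state 1 adds $(-\delta/2,\delta/2)$.

Since $\delta\to0$, all these signals belong to $\Theta(\lambda,\delta)$. On a part of length $\ell$, the two states differ in level by at most $c_-r(\ell)$. Use the laws $\bar G$ of Lemma 5 in state 0 and the laws $G$ in state 1. By (8), the two densities $f_0,f_1$ of a block satisfy $\int f_1^2/f_0\le n^{3\kappa/4}$.

Draw the states by independent fair coins. The posterior probabilities $\pi_j$ of state 1 are then independent and identically distributed, and the states are independent given the data. Put
$$\tau=\mathbb E\{\pi_j(1-\pi_j)\}=\frac12\int\frac{f_0f_1}{f_0+f_1}.$$
The Cauchy–Schwarz inequality gives $1=(\int f_1)^2\le2\tau(1+\int f_1^2/f_0)$. Thus $\tau\ge n^{-3\kappa/4}/4$ and $M\tau\to\infty$.

In the first construction, localization within $m/2$ identifies every state. This has probability at most $\{\mathbb E\max(\pi_j,1-\pi_j)\}^M\le(1-\tau)^M\to0$.

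In the second construction, $p_0$ is a constant plus the sum of the states. Note that $|1-\pi_j+\pi_je^{ix}|\le1-\pi_j(1-\pi_j)(1-\cos x)$. Bounding the largest posterior probability of the sum by Fourier inversion, and taking expectations, gives
$$\Pr(\hat p=p_0)\le\frac1{2\pi}\int_{-\pi}^{\pi}\{1-\tau(1-\cos x)\}^Mdx\to0 .$$
In both cases the infimum over models is at most the prior average. ∎

### Proof of Theorem 3

(i) Work on the event of Proposition 1. The rounded signal belongs to $\Theta'$ and is compatible at angle $\alpha$, so $\hat\alpha\le\alpha$. The cones are nested, so the non-local estimator is also compatible at angle $\alpha$.

As in the proof of Theorem 2, it has a change in each window $[t_j-n_I,t_j+n_I)$. It has only one there, because its spacing is at least $\lambda$.

Suppose that it has another change $\hat t$, at distance at least $n_I$ from every $t_j$. Then $\theta$ is constant on $[\hat t-n_I,\hat t+n_I)$. By Proposition 1(ii), the estimated change at $\hat t$ is smaller than $2c_+r(\lambda)-2n^{-3}$, contrary to the definition of $\Theta'$. Hence $\hat p=p_0$, and the localization argument of Theorem 2 applies unchanged.

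(ii) Choose $c>1$ and $\alpha_0$ with $c\alpha<\alpha_0<\arcsin\{\rho/(1-\bar\rho)\}$, and put $d=c\,r(\lambda)$. We use two models, both with level 2 and no spikes after time $2\lambda$.

The first has level 0 on the first $2\lambda$ points, with the laws $\bar G$ of Lemma 5 for the shifts $-d$ and $d$ on the two halves. The second has levels $-d$ and $d$ on these halves, with the laws $G$.

The first model lies in $\Theta(\lambda,1)$, with rate $\bar\rho$ and $p_0=1$. The second lies in $\Theta(\lambda,2d)$, with rate $\rho$ and $p_0=2$. Their $\chi^2$ divergence is at most $\exp[C\lambda A\{k\Omega(\lambda)\}]-1$, where $k=\alpha_0/(c\alpha)>1$. This tends to zero by Lemma 1(d). ∎

### Proof of Theorem 4

Apply Hoeffding's inequality to the real and imaginary parts of $Z_I(u)$. For any $F$, it gives $|Z_I(u)-\mathbb EZ_I(u)|\le z_I$ except with probability $4n^{-4}$. The bound therefore holds for all $I$ and $u\in\mathcal U$ with probability $1-O(n^{-1})$.

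If $\theta=\nu$ on $I$, then
$$\mathbb EZ_I(u)=\phi(u)e^{iu\nu}g_I,\qquad g_I\in K_\alpha,\quad|g_I|\ge1-2\rho, \tag{9}$$
where $g_I$ is the average of the $g_l(u)$ over $I$. When $\theta$ is constant on $J$, all these means for $I\subset J$ lie in one rotation of $K_\alpha$. Hence there is no false flag.

(i) Here $4\alpha<\pi$. Fix $\eta>0$ with $4\alpha(1+\eta)^2<\pi$ and $k=(1+\eta)^2/c_+<1$. Let $I,I'$ have lengths at least $\ell/4$ and constant levels differing by $\mu$, where $|\mu|\ge2c_+r(\ell)$.

For large $n$ there is $u\in\mathcal U$ with $4\alpha(1+\eta)\le u|\mu|\le4\alpha(1+\eta)^2$, and then $u\le k\Omega(\ell)$. By (9), the angle between $\mathbb EZ_I(u)$ and $\mathbb EZ_{I'}(u)$ is at least $2\alpha+4\alpha\eta$. By Lemma 1(d), their moduli are arbitrarily large compared with $z_I$ and $z_{I'}$ once $N_0$ is large.

Consequently, any points within $2z_I$ and $2z_{I'}$ of the respective means are nonzero and form an angle greater than $2\alpha$. No rotation of $K_\alpha$ contains two such points, so every interval containing $I\cup I'$ is flagged. This proves isolation.

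On $\Theta\{\lambda,2c_+r(\lambda)\}$, it also flags the $p_0$ disjoint windows from the proof of Theorem 2. There cannot be more disjoint flagged intervals, since none is false.

(ii) We construct an error distribution $F'$ under which the longer segment has exactly the same law at a different level.

Fix $\alpha_1\in(c_-\alpha,\alpha)$, and take $H_\pm$ as in (4) with $h=\mu/4$ and $T=\alpha_1/h$. Then $T\ge k\Omega(\ell)$ with $k=\alpha_1/(c_-\alpha)>1$. Put $w=(1-\rho)/(1-\rho_1)$ and $w_0=1-w>0$.

Since $H_+$ has an atom of mass $1-\rho_1>1/2$, a Neumann series gives a finite signed measure $R$ with $R*H_+=H_-$. Also $|\hat H_+|\ge1-2\rho_1$. Thus $\hat R=\hat H_-/\hat H_+$ is bounded and Lipschitz uniformly in $T$, and it equals one on $[-T,T]$.

Let $\varrho=f*R-f$, so that $\hat\varrho=\phi(\hat R-1)$. By (A3) and (A4), the functions $\hat\varrho(u)$ and $u\hat\varrho(u)$ are integrable, and they and their derivatives tend to zero in $L^2$ as $T\to\infty$. Hence $\varrho$ has a continuously differentiable version. Plancherel's theorem and the Cauchy–Schwarz inequality give $\|\varrho\|_1+\|\varrho'\|_1\to0$.

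Choose $x_0$ with $F([-x_0,x_0])\ge1/2$, and put $\varrho^*(x)=\sup_{|y|\le x_0}|\varrho(x+y)|$. Then
$$\|\varrho^*\|_1\le\|\varrho\|_1+2x_0\|\varrho'\|_1\to0,\qquad 2f*\varrho^*\ge|\varrho| .$$
Let $\Gamma$ be the measure of mass $w_0$ with density $2\varrho^*+(w_0-2\|\varrho^*\|_1)q$, and define
$$F'=F*(wR+\Gamma).$$
It has total mass one. For large $n$, its density $wf+w\varrho+f*\Gamma$ is at least $(w_0/2)f*q$. Thus $F'$ is a probability distribution.

Consider the following laws for $\theta_l+\xi_l$.

| Model | Errors | First $\ell'$ points | Next $\ell$ points |
|---|---|---|---|
| 0 | $F'$ | $H_+$ | $H_-*\Delta_{2h}$ |
| 1 | $F$ | $wH_-+\Gamma*H_+$ | $(wH_++\Gamma*H_-)*\Delta_{2h}$ |

In each model, any remaining points have the law of the first segment shifted by one. Model 0 has level $h$ on both segments and spike rate $\rho_1<\rho$. Model 1 has levels $-h$ and $3h$, so its change is $\mu$, and it has spike rate $\rho$.

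Because $F'*H_+=F*(wH_-+\Gamma*H_+)$, the observations have identical laws outside the shorter segment. On that segment, after removing the common shift $2h$, the characteristic functions differ by $w\phi(\hat H_+-\hat R\hat H_-)$, which vanishes on $[-T,T]$. The density under Model 0 is at least a constant multiple of $q$.

Lemma 4 with $c=\sqrt k$ bounds the divergence per observation by $CA\{\sqrt k\,\Omega(\ell)\}$. This is $o(1/\ell)$ by Lemma 1(d), so the two models approach each other in total variation. Under Model 0, with probability tending to one, a distribution-free detector flags no interval within the first $\ell+\ell'$ points. The same therefore holds under Model 1. ∎

### Verification for log-normal errors

The log-normal density has bounded variation. By Thorin [16], the distribution is a generalized gamma convolution. That is,
$$\phi(u)=\exp\Big\{-\int_0^\infty\log(1-iu/s)\,\Lambda(ds)\Big\}$$
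for a positive measure $\Lambda$, and $\int s^{-1}\Lambda(ds)$ equals the mean.

Hence $a(u)=\exp\{-\frac12\int\log(1+u^2/s^2)\Lambda(ds)\}$ is positive and non-increasing, and $|\phi'/\phi|$ is bounded by the mean. This gives (A1) and (A3). Monotone convergence gives (A2) with $\beta=\Lambda(0,\infty)$. All derivatives of the density are integrable, so $a$ decays faster than every power, which forces $\beta=\infty$. Centering and scaling preserve these properties. ∎
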